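# Sharp Limits to Kullback–Leibler Compatibility of Priors Across Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kullback–Leibler (KL) projection turns one prior on a full linear model into compatible priors on all its submodels. We determine how large the sample size $n$ must be, relative to a growing number $p$ of predictors, for some data-independent prior on the full model to make the exact projection consistent. Consistency here means recovering every true model of bounded size with nonvanishing effects, together with its parameters at a logarithmic rate. With equal model probabilities, a suitable prior exists for every design if and only if $p^2=o(n)$. For orthogonal designs the threshold is $n=8p\log p$, and zero-mean mixtures of $g$-priors need $p^3=o(n)$ whatever the design. We also find the threshold over all designs for Bernoulli model priors with inclusion odds in $[1/p,1]$, and for the hierarchical uniform model prior. By contrast, Jeffreys conditioning of a suitable $g$-prior needs only $p=o(n)$. The priors that attain the threshold over all designs rest on a plank inequality.

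*Key words and phrases:* Bayes factor, compatible prior, $g$-prior, Kullback–Leibler projection, plank theorem, posterior consistency, variable selection.

## 1. Introduction

Bayesian variable selection with $p$ predictors calls for $2^p$ prior distributions. An attractive way to supply them is to elicit one prior under the full model and derive the others by a fixed rule. Dawid and Lauritzen (2001) studied such rules and introduced Jeffreys conditioning. McCulloch and Rossi (1992) had proposed mapping each distribution of the full model to its nearest point, in KL-divergence, within the submodel. Goutis and Robert (1998) and Dupuis and Robert (2003) use the same map for model choice.

Consonni and Veronese (2008) compared these rules in linear models. The KL-procedure is invariant to reparametrization, and it gives smaller models larger error variances. However, starting from a $g$-prior and using a conjugate approximation, they found that it leans toward complex models, and they remarked that consistency may fail. They suggested mixtures of $g$-priors (Liang et al., 2008) as another starting point. This leaves open how much a better prior on the full model can achieve.

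For priors assigned model by model, consistency with growing $p$ has been studied extensively; see Shang and Clayton (2011), Moreno, Girón and Casella (2015), and Yang, Wainwright and Jordan (2016). Common default priors fail under equal model probabilities once $p$ grows faster than about $\sqrt n$. The known remedies include a larger $g$ (Fernández, Ley and Steel, 2001), nonlocal priors (Johnson and Rossell, 2012), and model probabilities that adjust for multiplicity (Scott and Berger, 2010). We know of no corresponding threshold for KL-priors that allows an arbitrary prior on the full model.

We show that the KL-procedure has a limit which no such prior can overcome, and we locate it. We consider the exact projection, data-independent priors, and true models of bounded size with nonvanishing effects. Consistency includes a mild requirement on parameter estimation. If predictors enter independently with prior odds $\omega\in[1/p,1]$, then consistent KL-priors exist for every design if and only if
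$$\frac{n}{p^2\omega\log(e/\omega)}\to\infty .$$
Thus $n$ must be of larger order than $p$ times the entropy of the model prior. For the hierarchical uniform model prior the condition is $p\log p=o(n)$. Jeffreys conditioning is free of these restrictions, so they are not a cost of compatibility as such.

Section 2 describes the projection and defines consistency. Section 3 states the thresholds, and Section 4 constructs priors that attain them. Section 5 contains some remarks. The longer proofs are in the Appendix.

## 2. Submodels and Their Priors

### 2.1 Kullback–Leibler Projection

A *design* consists of linearly independent, centered unit vectors $x_1,\dots,x_p\in\mathbb R^n$. Throughout, $n\to\infty$, $p\to\infty$ and $p\le n-2$. For $S\subseteq F=\{1,\dots,p\}$, let $V_S$ be the span of the constant vector and $\{x_j:j\in S\}$, and let $P_S$ be the orthogonal projection onto $V_S$.

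Model $\mathcal M_S$ states that $y\sim\mathrm N(\mu,\sigma^2I)$ with $\mu\in V_S$. We write $\theta=(\mu,\sigma^2)$, and $f_\theta$ for the density of $y$. By the projection lemma of Consonni and Veronese (2008, Section 4.1.3), the KL-projection of $\theta$ onto $\mathcal M_S$ is
$$\theta_S=\bigl(P_S\mu,\ \sigma^2+\|(I-P_S)\mu\|^2/n\bigr).\tag{1}$$
This map preserves $\sigma^2+\|\mu\|^2/n$.

Given a prior $\pi$ under $\mathcal M_F$, the *KL-prior* under $\mathcal M_S$ is the law of $\theta_S$. The marginal density of $y$ under $\mathcal M_S$ is then $\int f_{\theta_S}(y)\,\pi(d\theta)$. The prior $\pi$ may depend on $n$, the design and the model probabilities, but not on $y$.

Fix $T$, and write $\theta_T=(m,s^2)$ and $r=(I-P_T)\mu/(s\sqrt n)$. It follows from (1) that
$$\|r\|<1,\qquad \theta_S=\bigl(m+s\sqrt n\,P_Sr,\ s^2(1-\|P_Sr\|^2)\bigr)\quad\text{for }S\supseteq T.\tag{2}$$

### 2.2 A Motivating Example

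Take $T=\varnothing$. The data can distinguish $\theta_{\{j\}}$ from $\theta_\varnothing$ only if $\sqrt n\,|\langle x_j,r\rangle|$ is large. By (2), a single vector $r$ in the unit ball must serve all the predictors.

If the predictors are orthogonal, some $|\langle x_j,r\rangle|$ is at most $p^{-1/2}$. Now suppose that they are close to $p$ equally spaced directions in a plane, as with phase shifts of a sinusoid. Then some $|\langle x_j,r\rangle|$ is $O(1/p)$. Making the coefficients larger does not help, because the projection inflates the error variance along with them.

### 2.3 Consistency

We consider two kinds of model probabilities.

* The *Bernoulli* prior has $\Pr(\mathcal M_S)\propto\omega^{|S|}$, where $\omega\in[1/p,1]$ may depend on $n$. Equal probabilities correspond to $\omega=1$.
* The *hierarchical uniform* prior has $\Pr(\mathcal M_S)=\{(p+1)\binom p{|S|}\}^{-1}$. For it we put $\omega=1/p$.

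With $t=|T|$ and $O_S=\Pr(\mathcal M_S)/\Pr(\mathcal M_T)$, both kinds satisfy
$$\Pr(\mathcal M_T)\ge2^{-p}p^{-t},\qquad O_S\ge\omega^{|S\setminus T|}\quad\text{for }S\supseteq T.\tag{3}$$

A sequence of true models $T$ and parameters $\theta_0=(\mu_0,\sigma_0^2)$, with $\mu_0\in V_T$, is a *regular truth* if:

* $t$, $\|\mu_0\|^2/n$, $\sigma_0^2$ and $\sigma_0^{-2}$ are bounded;
* for some $c_0>0$, $\|(I-P_S)\mu_0\|^2\ge c_0n$ whenever $S\not\supseteq T$.

A *null truth* is a regular truth with $T=\varnothing$.

Put $\operatorname{dist}(\theta,\theta_0)=\|\mu-\mu_0\|/\sqrt n+|\sigma^2-\sigma_0^2|$. Let $\mathcal C$ be the event that the model is $\mathcal M_T$ and its parameter lies within distance $(\log n)^{-1/2}$ of $\theta_0$. A sequence of prior specifications is *consistent* if $\Pr(\mathcal C\mid y)\to1$ in probability under every regular truth. The required rate is far slower than the usual $n^{-1/2}$. It serves to exclude priors that select a model while misestimating its parameters.

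## 3. Limits of the Procedures

### 3.1 Jeffreys Conditioning

We begin with a benchmark, which is a routine variant of known results for large $g$. Let $\pi_S^g$ be the prior
$$\mu\mid\sigma^2\sim\mathrm N(0,g\sigma^2P_S),\qquad\sigma^2\sim\mathrm{IGa}(1/2,1/2).$$
Jeffreys conditioning restricts the density of $\pi_F^g$ to $\mathcal M_S$ and multiplies it by the ratio of the two Jeffreys densities. This ratio is proportional to $\sigma^{p-|S|}$, so the result is $\pi_S^g$.

**Proposition 1.** *If $p=o(n)$ and $g=n^8$, the priors $\pi_S^g$ are consistent for every sequence of designs and each model prior of Section 2.3.*

All results of this section are proved in the Appendix.

### 3.2 Projection with Arbitrary Designs

Define
$$\ell=\log(e/\omega),\qquad n^*=p^2\omega\ell .$$

**Theorem 2.** *Consider a model prior of Section 2.3.*

1. *If $n/n^*\to\infty$, then for every sequence of designs there are proper priors on the full model whose KL-priors are consistent.*
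2. *Otherwise there is a sequence of designs for which no priors on the full model have consistent KL-priors. For all priors and under every null truth, $\Pr(\mathcal C\mid y)$ fails to tend to one.*
3. *If $n/n^*\to0$ and $\omega p\to\infty$, the designs can be chosen so that $\Pr(\mathcal C\mid y)\to0$ in probability, for all priors and under every null truth.*

Equal model probabilities give $n^*=p^2$, and the hierarchical uniform prior gives $n^*=p\log(ep)$. The lower bounds hold even for a prior chosen with knowledge of $\theta_0$.

The failure is not confined to the null model. In the designs of parts 2 and 3, at least half of the predictors are orthogonal to all the others. The same conclusions hold under every regular truth formed from those predictors.

### 3.3 Projection with Orthogonal Designs

The worst designs are strongly collinear. A restriction remains without any collinearity, and its constant can be found.

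**Theorem 3.** *Suppose that the predictors are orthogonal and the models have equal prior probabilities.*

1. *If $\liminf n/(p\log p)>8$, there are proper priors on the full model whose KL-priors are consistent.*
2. *If $\limsup n/(p\log p)<8$, then $\Pr(\mathcal C\mid y)\to0$ in probability, for all KL-priors and under every regular truth.*

The level $8\log p$ is familiar from exact support recovery for normal means (Butucea et al., 2018), where it concerns the squared size of the true signals. Here the true signals are strong. It is the alternatives generated by the prior that are forced to be weak.

### 3.4 Projection of Mixtures of $g$-Priors

Call $\pi$ *spherical* if, given $P_\varnothing\mu$, $\sigma^2$ and $\|(I-P_\varnothing)\mu\|$, the direction of $(I-P_\varnothing)\mu$ is uniform in the span of the predictors. Every zero-mean $g$-prior is spherical, as is every mixture of these.

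**Proposition 4.** *Consider any designs, any spherical priors and a model prior of Section 2.3. Under every null truth there is $c>0$ such that, with probability tending to one, the KL-priors satisfy*
$$\Pr(\mathcal C\mid y)\le\bigl(1+c\,\omega\,p^{3/2}n^{-1/2}\bigr)^{-1}.$$

With equal model probabilities, no mixing distribution for $g$ can therefore give consistency unless $p^3=o(n)$.

## 4. Priors That Attain the Limits

### 4.1 A Plank Inequality

In view of (2), we need a vector whose projection on the span of every subset of the predictors is not too small.

For $k$ unit vectors $v_j$, Jiang and Polyanskii (2017) showed that some unit vector $z$ has $\min_j|\langle v_j,z\rangle|\ge\sin(\pi/2k)$. Martínez and Ortega-Moreno (2026) proved that some unit vector has $\sum_j\langle v_j,z\rangle^{-2}\le k^2$. We need a bound that also grows with the size of the subset. The device of maximizing a product of linear forms and restricting it to a great circle comes from Ortega-Moreno (2021) and Zhao (2022); see also Glazyrin, Karasev and Polyanskii (2022).

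**Lemma 5.** *Let $v_1,\dots,v_k$ be unit vectors, and let $H_A$ project onto the span of $\{v_j:j\in A\}$. There are a unit vector $z$ in the span of all the $v_j$ and a renumbering of the vectors such that, for all $A$ and $i$,*
$$\|H_Az\|^2\ge\frac{i\,|A\cap\{i,\dots,k\}|}{400k^2}.$$

*Proof.* Let $z$ maximize $|\Phi(x)|$ on the unit sphere of the span, where $\Phi(x)=\prod_j\langle v_j,x\rangle$. Put $z_j=\langle v_j,z\rangle$, which is nonzero.

For a unit vector $w$ in the span with $w\perp z$, the function $\psi(\phi)=\Phi(z\cos\phi+w\sin\phi)/\Phi(z)$ is bounded by one in modulus on the real line. Since $e^{\mathrm ik\phi}\psi(\phi)$ is a polynomial in $e^{\mathrm i\phi}$, the maximum principle gives $|\psi(\mathrm is)|\le e^{ks}$ for $s>0$. Moreover,
$$|\psi(\mathrm is)|^2=\prod_j\Bigl(\cosh^2s+\sinh^2s\,\frac{\langle v_j,w\rangle^2}{z_j^2}\Bigr)\ge\prod_j\Bigl(1+\frac{\langle v_j,sw\rangle^2}{z_j^2}\Bigr).$$
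Hence every $w\perp z$ in the span, of any length, satisfies
$$\sum_j\log\bigl(1+\langle v_j,w\rangle^2/z_j^2\bigr)\le2k\|w\|.\tag{4}$$

Next we show that disjoint sets $A_b$ of total size $M$ satisfy
$$D:=\sum_b\|H_{A_b}z\|^2\ge M^2/(400k^2).\tag{5}$$
We may assume $D<1/2$. The vectors $w_b=H_{A_b}z-\|H_{A_b}z\|^2z$ are orthogonal to $z$, and $\sum_b\|w_b\|^2\le D$. For $j\in A_b$,
$$|\langle v_j,w_b\rangle|=|z_j|(1-\|H_{A_b}z\|^2)\ge|z_j|/2.$$
Let $w=\sum_b\pm w_b$, with independent fair signs. For $j\in A_b$ and any values of the other signs, at least one choice of the $b$th sign gives $|\langle v_j,w\rangle|\ge|z_j|/2$. Taking expectations in (4) yields $(M/2)\log(5/4)\le2k\sqrt D$, which implies (5).

Finally, choose $A_1,A_2,\dots$ successively, letting $A_b$ minimize $\|H_Az\|^2/|A|$ over nonempty sets of indices not yet used. The minima $\beta_b$ are nondecreasing. With $M_b=|A_1|+\dots+|A_b|$, (5) therefore gives $\beta_b\ge M_b/(400k^2)$.

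Number the indices in order of use. If $i\in A_b$, then $i\le M_b$, and all of $A'=A\cap\{i,\dots,k\}$ was still unused at step $b$. Thus $\|H_Az\|^2\ge\|H_{A'}z\|^2\ge\beta_b|A'|$. ∎

### 4.2 The Construction

For each $U\subseteq F$ choose $r_U\in V_F\cap V_U^\perp$ with $\|r_U\|<1$. Set
$$g=(\log n)^{2/3},\qquad\lambda=n(\log n)^{-3/4}.$$
Draw $U$ with probability $w_U\propto e^{-\lambda|U|}$, draw $(m,s^2)$ from $\pi_U^g$, and let $\pi$ be the law of
$$\theta=\bigl(m+s\sqrt n\,r_U,\ s^2(1-\|r_U\|^2)\bigr).\tag{6}$$

The projection of (6) onto $\mathcal M_U$ is exactly $(m,s^2)$. Each larger model inherits a part of $r_U$, which acts like a nonlocal alternative to $\mathcal M_U$. When predictors are correlated, a component $U\not\supseteq T$ may also project near the truth. It can do so only with a larger signal-to-noise ratio, which the small value of $g$ penalizes.

## 5. Discussion

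The transfer of omitted signal to the error variance is a main attraction of the KL-procedure. Through (2), it is also the source of the limits found here. A better prior on the full model can improve on mixtures of $g$-priors, but only up to the thresholds of Theorems 2 and 3.

The proofs of the lower bounds apply unchanged to improper $\sigma$-finite priors with finite marginal densities. They do not cover data-dependent priors, conjugate approximations to (1), or projections that hold the variance fixed.

The priors (6) are meant to establish sharpness and are not proposed as practical defaults. We have proved their consistency only under regular truths, and we have not treated the case $n\sim8p\log p$.

## Appendix

Fix a regular truth, and write $f_0=f_{\theta_0}$, $R_S=\|(I-P_S)y\|^2$ and $N=n-t-1$. Constants may depend on the bounds defining the truth, and inequalities are asserted for large $n$. The direction $u=(I-P_T)y/\sqrt{R_T}$ is uniform on the unit sphere of $V_T^\perp$, and it is independent of $W=(P_Ty,R_T)$.

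Under $\pi_S^g$ the marginal density of $y$ is
$$\bar f_S(y)=C_n(1+g)^{-(|S|+1)/2}\Bigl(1+R_S+\frac{\|P_Sy\|^2}{1+g}\Bigr)^{-(n+1)/2},\tag{7}$$
where $C_n\sim\sqrt2\,\{n/(2\pi e)\}^{n/2}$. By the conjugate updating formulas, the posterior $\pi_T^g(\cdot\mid y)$ depends only on $W$, and it concentrates at distance $O_P(g^{-1}+n^{-1/2})$ from $\theta_0$.

**Proof of Proposition 1.** Let $S\supsetneq T$ and $l=|S\setminus T|$. Then $(R_T-R_S)/\sigma_0^2\sim\chi_l^2$, and
$$\Pr(\chi_l^2>3l\log n)\le5^{l/2}n^{-1.2l}.$$
Also $R_S\ge R_F=n\sigma_0^2(1+o_P(1))$. A union bound shows that, with probability tending to one, all such $S$ satisfy
$$\bar f_S/\bar f_T\le g^{-l/2}(R_T/R_S)^{(n+1)/2}\le n^{-2l}.$$
The odds $O_S$ with a given $l$ sum to at most $p^l$, so these models are negligible.

For $S\not\supseteq T$ we have $\|(P_F-P_S)y\|\ge\sqrt{c_0n}-\|P_F(y-\mu_0)\|$, and the last term is $o_P(\sqrt n)$. Thus $\bar f_S/\bar f_T\le e^{-cn}$ uniformly, with probability tending to one. By (3) these models are negligible too. Concentration of $\pi_T^g(\cdot\mid y)$ completes the proof. ∎

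**Lemma A.1.** *In the notation of (2), put*
$$\rho=\|P_Sr\|,\quad a^2=\frac{R_T}{ns^2},\quad b^2=\frac{\|P_Ty-m\|^2}{ns^2},\quad D_S=na\langle u,P_Sr\rangle-\frac{na^2\rho^2}2,$$
*with $a>0$. Then $L_S=f_{\theta_S}(y)/f_{\theta_T}(y)$ satisfies*
$$D_S-n\rho^2(b^2+\rho^2)/2\le(1-\rho^2)\log L_S\le D_S.$$

*Proof.* Substituting (2) in the normal density gives
$$\log L_S=\frac{D_S-nb^2\rho^2/2}{1-\rho^2}-\frac n2\Bigl\{\frac{\rho^2}{1-\rho^2}+\log(1-\rho^2)\Bigr\}.$$
The term in braces lies between $0$ and $\rho^4/(1-\rho^2)$. ∎

### Lower bounds

Let $G=\{\theta:\operatorname{dist}(\theta_T,\theta_0)\le(\log n)^{-1/2}\}$. If $\pi(G)=0$, then $\Pr(\mathcal C\mid y)=0$ and there is nothing to prove. Otherwise define the probability measure
$$Q(d\theta)\propto1_G(\theta)f_{\theta_T}(y)\,\pi(d\theta),$$
which depends on $y$ only through $W$.

For $j\notin T$, let $v_j$ be $(I-P_T)x_j$ normalized to unit length. Put $\rho_j=\langle v_j,r\rangle$ and $L_j=L_{T\cup\{j\}}$. Keeping only these competitors of $\mathcal M_T$, and using (3), we obtain
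$$\Pr(\mathcal C\mid y)\le\Bigl(1+\omega\int\sum_{j\notin T}L_j\,dQ\Bigr)^{-1}.\tag{8}$$

Multiply $u$ by an independent $\chi_N$ variable. This gives a standard normal vector $\xi$ in $V_T^\perp$, independent of $W$. Put $\xi_j=\langle v_j,\xi\rangle$. The following two events have probability tending to one:
$$E_1=\{\|P_Ty-\mu_0\|^2\le\log n,\ |R_T/n-\sigma_0^2|\le n^{-1/3}\},$$
$$E_2=\{|\sqrt n/\|\xi\|-1|\le n^{-1/3},\ \max_j|\xi_j|\le2\sqrt{\log n}\}.$$

On $E_1$ we have $a=1+o(1)$ and $b^2=O(1/\log n)$, uniformly over $G$. Fix $C$, and consider indices with $n\rho_j^2\le C\log n$. On $E_1\cap E_2$, Lemma A.1 gives a constant $c>0$ such that, for all $\theta\in G$,
$$L_j\ge c\exp(\nu_j\xi_j-\nu_j^2/2),\qquad\nu_j=\frac{a\sqrt n\rho_j}{1-\rho_j^2}=(1+o(1))\sqrt n\rho_j.\tag{9}$$
Indeed, $n\rho_j^2(b^2+\rho_j^2)$ is bounded, and replacing $\nu_j\sqrt n\langle u,v_j\rangle$ by $\nu_j\xi_j$ costs $o(1)$. Note that $\nu_j$ depends only on $(\theta,W)$.

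We shall use the following consequence of Fubini's theorem.

**(A)** Suppose that, for each $\theta\in G$, an event $A_\theta$ has conditional probability at least $\alpha$ given $W$. Then $Q\{\theta:A_\theta\text{ occurs}\}\ge\alpha/2$ with conditional probability at least $\alpha/(2-\alpha)$.

**Proof of Theorem 2, parts 2 and 3.** Let $1\le d\le p/2$ be an integer to be chosen, and put $q=\lfloor p/(2d)\rfloor\ge p/(4d)$. Take $d$ mutually orthogonal $q$-dimensional spaces of centered vectors, which we call blocks.

If $q\ge2$, place in each block $q$ coplanar unit vectors at angles $\pi i/q$, for $i=1,\dots,q$. Move each of them by less than $1/q$ within the block to obtain linearly independent unit vectors. If $q=1$, take one unit vector per block. In either case, every vector $w$ in a block satisfies $|\langle x_j,w\rangle|\le3\|w\|/q$ for some predictor of that block.

Complete the design with orthonormal predictors orthogonal to the blocks, and let $T$ consist only of such predictors. Then $v_j=x_j$ for all $j\notin T$.

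Since $\|r\|<1$, the component of $r$ has squared length at most $2/d$ in at least half of the blocks. Hence there is a set $J=J(\theta)$ of $\lceil d/2\rceil$ predictors from distinct blocks such that
$$\rho_j^2\le\frac{18}{dq^2}\le\frac{288d}{p^2}\qquad(j\in J).$$
Take the first such set in a fixed ordering. Both choices of $d$ below give $n\rho_j^2=O(\log n)$ on $J$. So (9) applies, with
$$\nu_j^2\le\bar\nu^2:=576(n/n^*)\,\omega d\ell.$$

Let $Y$ be the average of $\exp(\nu_j\xi_j-\nu_j^2/2)$ over $J$. For fixed $\theta$ and given $W$, the terms are independent. Thus, on $E_1$, $Y$ has conditional mean one and conditional variance at most $2e^{\bar\nu^2}/d$. On $E_1\cap E_2$,
$$Y\ge1/2\quad\Longrightarrow\quad\omega\sum_jL_j\ge c\,\omega d/4.\tag{10}$$

For part 2, pass to a subsequence on which $576n/n^*\le K_0$ for a constant $K_0$. Put $\delta_0=\min\{1/4,1/(2K_0)\}$ and $d=\lceil\delta_0/\omega\rceil$, so that $d\le p/2$.

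* If $d=1$, then $\bar\nu^2\le K_0\omega\ell\le K_0$.
* If $d\ge2$, then $\omega d\le2\delta_0$. Hence $\bar\nu^2\le\ell$ and $e^{\bar\nu^2}\le e/\omega\le ed/\delta_0$.

In both cases the variance of $Y$ is bounded. By the Paley–Zygmund inequality, $Y\ge1/2$ has conditional probability at least some constant $\alpha>0$. By (A) and (10), $\omega\int\sum_jL_j\,dQ\ge c\alpha\delta_0/8$ with probability at least $\alpha/2-o(1)$. Now (8) proves part 2.

For part 3, choose $M\to\infty$ with $M=o(\omega p)$ and $Mn/n^*\to0$, and put $d=\lceil M/\omega\rceil$. Then $d=o(p)$ and $\bar\nu^2\le\ell$, so the variance of $Y$ is at most $2e/M$. By Chebyshev's inequality, (A) applies with $\alpha\to1$. Since $\omega d\to\infty$, (8) and (10) give the result. ∎

**Proof of Theorem 3, part 2.** Choose $\zeta\in(0,1)$ with $n\le8(1-\zeta)^4p\log p$. Since $\sum_j\rho_j^2<1$, at least $\zeta p-t$ indices $j\notin T$ have $\rho_j^2\le1/\{(1-\zeta)p\}$. For these indices (9) applies, and
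$$|\nu_j|/2\le(1-\zeta)\sqrt{2\log p}.$$

For fixed $\theta\in G$ and given $W$, the events $\{\nu_j\xi_j\ge\nu_j^2/2\}$ are independent. On $E_1$ each has probability at least $p^{-(1-\zeta)^2+o(1)}$. Since $1-(1-\zeta)^2>\zeta$, at least $p^\zeta$ of them occur with probability tending to one, uniformly in $\theta$. In that case $\sum_jL_j\ge cp^\zeta$ on $E_1\cap E_2$. Apply (A) and (8). ∎

**Proof of Proposition 4.** Here $T=\varnothing$, and $\theta_T$ does not depend on the direction of the centered mean. Under $Q$ we can therefore write $r=\|r\|z$, with $z$ uniform on the unit sphere of a $p$-dimensional space.

The density of $\langle x_j,z\rangle$ is at least a constant times $\sqrt p$ on $[-p^{-1/2},p^{-1/2}]$. So, with $Q$-probability at least $c'\sqrt{p/n}$, this coordinate has the sign of $\xi_j$ and modulus at most $n^{-1/2}$. On $E_1\cap E_2$, (9) then gives $L_j\ge c/e$. Sum over $j$ in (8). ∎

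### Upper bounds

Consider the prior (6), and fix $\delta\in(0,1/8)$. For $S\supsetneq T$, take $r=r_T$ in Lemma A.1 and define
$$B_S=\int_{|a-1|\le\delta}L_S\,d\pi_T^g(m,s^2\mid y).$$

**Lemma A.2.** *Suppose that $p\log p=O(n)$, that $\max_U\|P_Tr_U\|\to0$, and that $\sum_{S\supsetneq T}O_SB_S\to0$ in probability. Then $\Pr(\mathcal C\mid y)\to1$ in probability.*

*Proof.* Put $\varepsilon=(\log n)^{-1/4}$. Since $p=O(n/\log n)$,
$$p\log(1/\varepsilon)+\varepsilon n/g=o(\lambda),\qquad\lambda=o(n/g),\qquad n/g=o(n\varepsilon^2).\tag{11}$$

The joint posterior of $(S,U,m,s^2)$ is proportional to the measure
$$\Pr(\mathcal M_S)\,w_U\,(f_{\theta_S}/f_0)\,d\pi_U^g.$$
Let $Z$ be the mass of this measure on $\{S=U=T\}$. Put $h=\|m\|^2/(ns^2)$ and $h_0=\|\mu_0\|^2/(n\sigma_0^2)$. From (3), (7) and $f_0(y)\le(2\pi eR_T/n)^{-n/2}$, we get
$$\log Z\ge-\lambda t-nh_0/(2g)-o_P(\lambda).\tag{12}$$
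It suffices to show that the remaining mass is $o_P(Z)$, because $\pi_T^g(\cdot\mid y)$ concentrates at distance $O_P(1/g)=o_P((\log n)^{-1/2})$.

*Parameters far from the truth.* Let $\hat\theta$ be the maximum likelihood estimate under $\mathcal M_F$, so that $\operatorname{dist}(\hat\theta,\theta_0)^2=O_P(p/n)$. For any $\theta'=(\mu',\sigma'^2)$ in $\mathcal M_F$,
$$\log\frac{f_{\hat\theta}}{f_{\theta'}}=\frac{\|\hat\mu-\mu'\|^2}{2\sigma'^2}+\frac n2\Bigl(\frac{\hat\sigma^2}{\sigma'^2}-1-\log\frac{\hat\sigma^2}{\sigma'^2}\Bigr).$$
This is $O_P(p)$ at $\theta_0$. With probability tending to one, it is at least $cn\varepsilon^2$ whenever $\operatorname{dist}(\theta',\theta_0)>\varepsilon$. By (11) and (12), the mass of $\{\operatorname{dist}(\theta_S,\theta_0)>\varepsilon\}$ is $o_P(Z)$.

*Parameters near the truth, with $U\ne T$.* Suppose that $\operatorname{dist}(\theta_S,\theta_0)\le\varepsilon$. Regularity forces $S\supseteq T$, so $\|P_T\mu-\mu_0\|\le\varepsilon\sqrt n$. Since (1) preserves $\sigma^2+\|\mu\|^2/n$,
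$$s^2+\|m\|^2/n=\sigma_0^2+\|\mu_0\|^2/n+O(\varepsilon).\tag{13}$$

If $U\supsetneq T$, then $P_Tm=P_T\mu$. Hence $\|m\|^2/n\ge\|\mu_0\|^2/n-O(\varepsilon)$, and (13) gives $h\ge h_0-O(\varepsilon)$.

If $U\not\supseteq T$, then $\|m-\mu_0\|^2\ge c_0n$. Also $\|P_Tm-\mu_0\|=o(\sqrt n)$, because $s$ is bounded and $\|P_Tr_U\|\to0$. Hence
$$\|m\|^2=\|P_Tm\|^2+\|(I-P_T)m\|^2\ge\|\mu_0\|^2+c_0n-o(n),$$
and (13) gives $h\ge h_0+c_1$ for a constant $c_1>0$.

Under $\pi_U^g$ we have $nh/g\sim\chi^2_{|U|+1}$, and $\Pr(\chi_k^2\ge x)\le\varepsilon^{-k/2}e^{-(1-\varepsilon)x/2}$. Moreover, $f_{\theta_S}/f_0$ has expectation one, and $\sum_{U\supsetneq T}w_U\le2^pe^{-\lambda(t+1)}$. The expected masses in the two cases are therefore at most
$$\exp\Bigl\{-\lambda(t+1)-\frac{nh_0}{2g}+o(\lambda)\Bigr\}\quad\text{and}\quad\exp\Bigl\{-\frac{n(h_0+c_1)}{2g}+o(\lambda)\Bigr\}.$$
By Markov's inequality, (11) and (12), both masses are $o_P(Z)$.

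*Parameters near the truth, with $U=T$ and $S\supsetneq T$.* Here (1) gives $|s^2-\sigma_0^2|\le\varepsilon+\varepsilon^2$. So $|a-1|\le\delta$ for all these parameters, with probability tending to one. Their mass is then at most $Z\sum_{S\supsetneq T}O_SB_S=o_P(Z)$. ∎

We now bound $B_S$. Put $\rho_S=\|P_Sr_T\|$ and $\Delta_S=n\rho_S^2$. When $|a-1|\le\delta$,
$$D_S\le D_S^*:=\max_\pm\,(1\pm\delta)\,n\langle u,P_Sr_T\rangle-(1-\delta)^2\Delta_S/2.$$
A uniform direction in $N$ dimensions satisfies $Ee^{\langle u,w\rangle}\le e^{\|w\|^2/(2N)}$. Therefore, for $\kappa=1+o(1)$,
$$Ee^{\kappa D_S^*/2}\le2\exp\Bigl[\Delta_S\Bigl\{\frac{\kappa^2(1+\delta)^2n}{8N}-\frac{\kappa(1-\delta)^2}4\Bigr\}\Bigr]\le2e^{-(1/8-\delta)\Delta_S}.\tag{14}$$

**Proof of Theorem 3, part 1.** Choose constants $\eta<1$ and $\delta>0$ such that $\liminf(1/8-\delta)\eta^2n/(p\log p)>1$. Put
$$r_U=\eta p^{-1/2}\sum_{j\notin U}x_j.$$
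Then $\|P_Tr_U\|^2\le t/p\to0$ and $\Delta_S=\eta^2n|S\setminus T|/p$. By (14),
$$E\sum_{S\supsetneq T}e^{D_S^*/2}\le2\bigl\{(1+e^{-(1/8-\delta)\eta^2n/p})^p-1\bigr\}\to0.$$
In particular, with probability tending to one all the $D_S^*$ are negative. On that event Lemma A.1 gives $B_S\le e^{D_S^*/2}$, so $\sum_SB_S\to0$ in probability. Apply Lemma A.2. ∎

**Proof of Theorem 2, part 1.** The product $\omega\ell$ is increasing in $\omega$, so $n^*\ge p\log p$. Put
$$\delta=1/40,\qquad\eta=(n^*/n)^{1/4}\to0,\qquad K=\frac{\eta^2n}{8000n^*}\to\infty.$$
For $U\ne F$, apply Lemma 5 to the normalized vectors $(I-P_U)x_j$, $j\notin U$, and set $r_U=\eta z$. Set $r_F=0$. The first two conditions of Lemma A.2 hold, and we verify the third.

Number the $k=p-t$ predictors outside $T$ as in Lemma 5, and write $A=S\setminus T$. Then, for all $i$,
$$\Delta_S/(20\ell)\ge K\omega\,i\,|A\cap\{i,\dots,k\}|.\tag{15}$$

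Since $\rho_S\le\eta\to0$, Lemma A.1 and (14) with $\kappa=(1-\rho_S^2)^{-1}$ give
$$EB_S^{1/2}\le2e^{-\Delta_S/10}.\tag{16}$$
Integrating over $u$ for fixed $W$ and $(m,s^2)$ also gives
$$EB_S\le\max_{|a-1|\le\delta}\exp\Bigl\{\frac{a^2\Delta_S}{2(1-\rho_S^2)^2}\Bigl(\frac{t+1}N+\rho_S^2\Bigr)\Bigr\}\le2e^{\Delta_S\rho_S^2}.\tag{17}$$

Consider first the models with $\rho_S^2>1/(20\ell)$. By (3) and (16), their contribution satisfies
$$E\Bigl(\sum O_SB_S\Bigr)^{1/2}\le\exp\{O(p)-n/(200\ell)\}.$$
This tends to zero, because $n/\ell\ge(n/n^*)p$.

For the remaining models put $\gamma=1/(2\ell)\le1/2$. By Hölder's inequality, (16) and (17),
$$EB_S^{1-\gamma}\le(EB_S)^{1-2\gamma}(EB_S^{1/2})^{2\gamma}\le2e^{-\Delta_S/(20\ell)}.$$
By (3), $O_S^{-\gamma}\le2^{|A|}$. The contribution of these models therefore satisfies
$$E\Bigl(\sum O_SB_S\Bigr)^{1-\gamma}\le2\Sigma,\qquad\Sigma=\sum_{A\ne\varnothing}O_S\,2^{|A|}e^{-\Delta_S/(20\ell)}.$$
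By Markov's inequality it remains to show that $\Sigma\to0$.

For the Bernoulli prior, use (15) with $i=\max A$. This gives
$$\Sigma\le\sum_{i\ge1}2\omega(1+2\omega)^{i-1}e^{-K\omega i}\le\frac2{K-2}\to0.$$

For the hierarchical uniform prior, use (15) with $i=\lceil p/\sqrt K\rceil$. Then $e^{-\Delta_S/(20\ell)}\le\prod_{j\in A}\tau_j$, where $\tau_j=1$ for $j<i$ and $\tau_j=e^{-\sqrt K}$ otherwise. The mean $\bar\tau$ of $\tau_1,\dots,\tau_k$ tends to zero.

By Maclaurin's inequality, the average of $\prod_{j\in A}\tau_j$ over sets of size $l$ is at most $\bar\tau^l$. The odds $O_S$ for these sets are equal, and they sum to $\binom{t+l}t$. Hence
$$\Sigma\le\sum_{l\ge1}\binom{t+l}t(2\bar\tau)^l=(1-2\bar\tau)^{-t-1}-1\to0.\qquad∎$$
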